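\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Convex Neural Approximation without Curvature:\\
Tangent-Plane Refinement and Polylogarithmic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Input convex neural networks guarantee convexity by forbidding negative weights between hidden layers. This rules out the multiplication modules on which the fast approximation rates of deep networks rest. With maxout units, exponential convergence is known for quadratics and monomials, and fast rates follow for power series with nonnegative coefficients. We show that in every fixed dimension the benefit of depth extends to all convex analytic functions, however degenerate their Hessians.

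First, we prove that every polynomial of degree \(p\) that is convex and bounded by one on a fixed rational polytope can be approximated to accuracy \(\eps\) by an input convex maxout network of size polynomial in \(p\) and \(\log(1/\eps)\). After an affine first layer, the network uses only maxima and weighted means. It refines exponentially many tangent planes at once, storing the data for each plane in small differences between convex neurons. Second, we deduce that convex analytic and Gevrey functions need only depth \(O(\log(1/\eps))\) and size \((\log(1/\eps))^{O(1)}\). Strong convexity is not assumed. It follows that least squares over these networks learns every convex analytic function at a nearly parametric rate. It also follows that every convex body with analytic boundary is approximated by a linear program of polylogarithmic size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

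Many learning problems ask for a convex function. Examples are the potential of an optimal transport map \cite{Makkuva}, the cost model of a controller \cite{Chen}, and the target in convex regression \cite{Balazs}. The classical model is a maximum of affine functions. In dimension \(d\), it needs on the order of \(\eps^{-d/2}\) pieces to reach uniform error \(\eps\), even for a quadratic target. Input convex networks \cite{Amos} are a deep alternative, in which convexity is enforced by nonnegative hidden weights. Unconstrained deep networks approximate analytic functions with polylogarithmic size \cite{EWang,OSZ}. Can a network that is convex by construction do the same for every convex analytic function?

In this paper, we answer this question affirmatively for networks with maxout units. The closest earlier work is that of Hundrieser, Kong, and Schmidt-Hieber \cite[Section~3]{HKS}. They show that an input convex ReLU network needs \(\Omega(\eps^{-1/2})\) neurons to approximate \(x^2\), whereas \(O(\log(1/\eps))\) maxout neurons suffice. One way to see the latter bound is to write \(\ell_z(x)=2zx-z^2\) for the tangent line at \(z\), and to set
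\[
 u_h=\max_{z\in h\Z}\ell_z,\qquad v_h=\max_{z\in h(\Z+1/2)}\ell_z .
\]
Then \(0\le x^2-u_h(x)\le h^2/4\), and
\begin{equation}
 u_{h/2}=\max\{u_h,v_h\},\qquad
 v_{h/2}=\frac{u_h+v_h}{2}+\frac{h^2}{16}.
 \label{eq:parabola}
\end{equation}
One maximum and one mean therefore halve the spacing of the tangent lines. The results of \cite{HKS} extend to multivariate quadratics, to monomials on \([0,1]\), and to analytic functions whose Taylor coefficients of order at least two are nonnegative.

These results leave general convex targets open. The recursion \eqref{eq:parabola} works because all arcs of a parabola are affinely equivalent. The usual passage from squares to polynomials \cite{Yarotsky} is unavailable because, as noted in \cite{HKS}, the product \(uv\) is not convex. Singular Hessians are a further obstacle, since they leave no reserve of curvature with which to absorb terms of the wrong sign. Such targets are common. Norms, support functions, and perspective functions such as the relative entropy have singular Hessians wherever they are twice differentiable.

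Our main result, Theorem~\ref{thm:polynomial}, covers every convex polynomial. If \(P\) has degree \(p\) and is convex and bounded by one on a fixed rational polytope in \(\R^d\), then an input convex maxout network approximates it to accuracy \(\eps\) with
\begin{equation}
 \text{size }O\bigl((p+\log(1/\eps))^{\omega}\bigr)
 \qquad\text{and}\qquad
 \text{depth }O\bigl(\log(p/\eps)\bigr).
 \label{eq:main}
\end{equation}
The exponent \(\omega\) depends only on \(d\), and the implied constants depend only on the polytope. In particular, no algebraic certificate of convexity is needed; the standard sum-of-squares certificate can fail to exist \cite{AP}.

The construction replaces the two grids in \eqref{eq:parabola} by polynomially many families of tangent planes. Each plane is close to \(P\) on a convex set called its section. Within a family, the sections are disjoint. A single neuron can then agree with each plane on its own section, and small perturbations of that neuron can record the binary address and local coordinates of the section. From these data, a short Boolean computation produces the planes at the next scale. Each computation shrinks the perturbations, but the next scale is chosen fine enough to make up for the loss.

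Several ingredients have precedents. Hiding an oscillating function inside convex neurons is the mechanism identified in \cite{HKS} for the parabola. The quasi-metric geometry of sections goes back to Bruna, Nagel, and Wainger \cite{BNW} and to Caffarelli and Guti\'errez \cite{CG}. Hierarchies of ellipsoids adapted to a convex body are used by Arya, da Fonseca, and Mount \cite{AFM}. Simulating disjunction by a choice and conjunction by an average is familiar from Markov decision processes \cite{PT}, and a similar loss of gap with depth occurs in rational proofs \cite{AM}. The new step is to refine and merge whole families of sections inside a convex network, even when their shapes vary and their aspect ratios grow like powers of \(1/\eps\).

Because \eqref{eq:main} is polynomial in the degree, it transfers to nonpolynomial targets. Theorem~\ref{thm:analytic} gives polylogarithmic size for convex analytic and Gevrey functions, and size \(O(\eps^{-4\omega/r})\) for convex \(C^r\) functions with \(r\ge8\). Thus the exponential advantage of maxout over ReLU units found in \cite{HKS} holds for every non-affine convex analytic target. Corollary~\ref{cor:regression} gives the regression risk \((\log n)^{O(1)}/n\) for such targets.

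Input convex networks also define linear programs \cite{Amos,HL}. Ben-Tal and Nemirovski \cite{BN} showed that a Euclidean ball of fixed dimension is approximated by the projection of a polytope with \(O(\log(1/\eps))\) facets. This carries over to sets with second-order cone representations, which include the closed convex semialgebraic sets in the plane \cite{Scheiderer}. Approximations of the exponential cone are studied in \cite{YX}. Corollary~\ref{cor:lp} gives a polylogarithmic bound for every convex body with analytic boundary.

Other convex architectures built from maxima appear in \cite{DSM,Warin}. Hertrich and Loho \cite{HL} prove exponential lower bounds for input convex networks as the dimension grows. Our results concern fixed dimension and increasing accuracy, and we do not determine the best exponent \(\omega\).

Section~\ref{sec:geometry} develops the geometry of sections and gives them discrete addresses. Section~\ref{sec:network} builds the network for a convex polynomial. Section~\ref{sec:analytic} treats analytic and smooth targets and derives the two corollaries.

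\section{Sections of a convex polynomial and dyadic frames}
\label{sec:geometry}

Write \(Q=[-1,1]^d\), let \(\|\cdot\|\) be the maximum norm, and let \(|\cdot|\) be the Euclidean norm. Powers of two may have negative exponents. A \emph{rational polytope} is a bounded set with nonempty interior defined by finitely many non-strict linear inequalities with integer coefficients.

Throughout Sections~\ref{sec:geometry} and~\ref{sec:network}, \(\Omega\) is a rational polytope. After a rational translation and dilation, we may assume that
\[
 Q\subseteq\Omega\subseteq\rho Q
\]
for some \(\rho\ge1\). Let \(P\) be a polynomial of total degree at most \(p\), where \(p\ge2\), and suppose that \(P\) is convex on \(\Omega\).

We will often use the following elementary fact. If an affine map sends \(Q\) into \(rQ\), then all its coefficients have absolute value at most \(r\). If it sends a translate of \(sQ\) into \(rQ\), then the entries of its linear part have absolute value at most \(r/s\).

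\subsection{Sections and their basic properties}

For \(x,z\in\Omega\) and \(\delta>0\), define
\[
 \begin{gathered}
 \ell_z(x)=P(z)+\nabla P(z)\cdot(x-z),\qquad
 D(x,z)=P(x)-\ell_z(x)\ge0,\\
 \Sigma(z,\delta)=\{x\in\Omega:D(x,z)\le\delta\}.
 \end{gathered}
\]
The compact convex set \(\Sigma(z,\delta)\) is the \emph{section} of height \(\delta\) at \(z\). Let \(\kappa\) be the least power of two with \(\kappa\ge1+p^2\). The next lemma takes the place of a curvature assumption.

\begin{lemma}[Comparison of sections]
\label{lem:sections}
For \(x,y,z\in\Omega\) and \(0\le s\le1\),
\begin{align}
 D(x,z)&\le\kappa\max\{D(x,y),D(z,y)\},\label{eq:triangle}\\
 D(z+s(x-z),z)&\le\min\{s,\kappa^2s^2\}\,D(x,z).\label{eq:shrink}
\end{align}
In particular, \(D(x,z)\le\kappa D(z,x)\).
\end{lemma}

\begin{proof}
Markov's inequality states that \(\max_{[0,1]}|q'|\le2p^2\max_{[0,1]}|q|\) for every polynomial \(q\) of degree at most \(p\); see \cite[Chapter~4]{DL}. Subtracting a constant shows that \(|q'|\le p^2m\) on \([0,1]\) whenever \(0\le q\le m\) there.

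Let \(m\) be the maximum in \eqref{eq:triangle}, and put \(q(s)=D(z+s(x-z),y)\). By convexity, \(0\le q\le m\). Hence
\[
 D(x,z)=q(1)-q(0)-q'(0)\le(1+p^2)m.
\]
This proves \eqref{eq:triangle}, and the choice \(y=x\) gives the last assertion.

Now put \(q(s)=D(z+s(x-z),z)\). Then \(q(0)=q'(0)=0\), and convexity gives \(0\le q(s)\le sq(1)\). Two applications of Markov's inequality give \(|q''|\le2p^4q(1)\). Thus \(q(s)\le p^4s^2q(1)\).
\end{proof}

We describe the position and shape of a section by an affine map. Let \(\cT\) be the group of maps \(\tau\mapsto B\tau+c\), where \(B\) is upper triangular with positive diagonal. We identify such a map with the upper triangular matrix
\(\left(\begin{smallmatrix}B&c\\0&1\end{smallmatrix}\right)\).

\begin{definition}[Dyadic frames]
A \emph{frame} is an element \(F=\Lambda A\) of \(\cT\), where \(\Lambda\) is diagonal with powers of two on the diagonal, and \(A\) is an upper triangular integer matrix with unit diagonal.
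\end{definition}

The factorization is unique, and \(A^{-1}\) is also an integer matrix. Every element of \(\cT\) can be rounded to a frame by the size reduction familiar from lattice algorithms.

\begin{lemma}[Rounding]
\label{lem:rounding}
There is a constant \(C_0=C_0(d)\ge1\) such that every \(T\in\cT\) factors as \(T=[T]E\), where \([T]\) is a frame and
\[
 E(rQ)\cup E^{-1}(rQ)\subseteq C_0rQ,\qquad r\ge1.
\]
If the diagonal of \(T\) consists of prescribed powers of two, then \([T]\) and its inverse are computed from \(T\) by a number of additions, multiplications, and floor operations that depends only on \(d\).
\end{lemma}

\begin{proof}
Choose \(\Lambda\) so that \(V=\Lambda^{-1}T\) has its diagonal entries in \([1,2)\). For each \(i\), and for \(j=i+1,\dots,d+1\) in increasing order, subtract \(\lfloor V_{ij}/V_{jj}\rfloor\) times row \(j\) from row \(i\). This places \(V_{ij}\) in \([0,2)\) and leaves the earlier entries of row \(i\) unchanged. The result is \(E=A^{-1}\Lambda^{-1}T\), where \(A\) is an upper triangular integer matrix with unit diagonal. Set \([T]=\Lambda A\).

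The entries of \(E\) lie in \([0,2)\) and its diagonal entries are at least one. Hence both \(E\) and \(E^{-1}\) are bounded in terms of \(d\). In the case of the last assertion, \(V_{jj}=1\), so no division is needed.
\end{proof}

\subsection{Separation and refinement}

Set
\[
 C_1=d^{3/2}C_0^2,\qquad C_2=C_0^2C_1.
\]
Let \(R\) be the least power of two exceeding \(4\kappa^2\max\{C_2,\rho\}\), and put \(M=8\kappa^2R\). Let \(\theta\le\kappa^{-2}\) be a power of two. It will be the ratio between consecutive heights, and its value is chosen in Section~\ref{sec:network}.

\begin{definition}[Labels and colors]
\label{def:labels}
A \emph{label} is a pair \(a=(F,t)\), where \(F=\Lambda A\) is a frame and \(t\in\theta\Z^d\cap RQ\). Its \emph{color} is the triple \((\Lambda,\,A\bmod M,\,t)\). At a given height \(\delta\), write
\[
 z_a=F(t),\qquad \ell_a=\ell_{z_a},\qquad
 U_a=\Sigma(z_a,\delta),\qquad \xi_a(x)=\frac{F^{-1}(x)}{2R}.
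\]
The label is \emph{\(\delta\)-admissible} if \(z_a\in\Omega\) and
\begin{equation}
 \begin{aligned}
 F(v)&\in U_a&&\text{for all }v\in\{-1,1\}^d,\\
 F(v)&\notin U_a&&\text{for all }v\in\Z^d\text{ with }\|v\|=R/2.
 \end{aligned}
 \label{eq:admissible}
\end{equation}
\end{definition}

The number of conditions in \eqref{eq:admissible} does not depend on \(\theta\). This will allow us to choose \(\theta\) after bounding the cost of testing them.

\begin{lemma}[Local coordinates]
\label{lem:coordinates}
If \(a=(F,t)\) is \(\delta\)-admissible, then \(F(Q)\subseteq U_a\subseteq F(RQ)\). Moreover, for every \(x\in\Omega\),
\begin{equation}
 \|\xi_a(x)\|\le\min\{u,\kappa\sqrt u\},\qquad
 u=\max\{1,D(x,z_a)/\delta\}.
 \label{eq:coordinates}
\end{equation}
\end{lemma}

\begin{proof}
The convex set \(F^{-1}(U_a)\) contains the vertices of \(Q\), and hence \(Q\). If it is not contained in \(RQ\), then it contains a point \(\tau\) with \(\|\tau\|=R\), and therefore the cube \((\tau+Q)/2\). Rounding the coordinates of \(\tau/2\) to nearest integers gives a point \(v\) of this cube with \(\|v\|=R/2\). This contradicts \eqref{eq:admissible}.

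Let \(s\) be either \(1/u\) or \(1/(\kappa\sqrt u)\). By \eqref{eq:shrink}, the point \(y=z_a+s(x-z_a)\) lies in \(U_a\). Thus
\[
 \|F^{-1}(x)\|=s^{-1}\|F^{-1}(y)-(1-s)F^{-1}(z_a)\|\le2R/s.
 \qedhere
\]
\end{proof}

\begin{lemma}[Separation within a color]
\label{lem:separation}
If \(a\ne a'\) are \(\delta\)-admissible labels of the same color, then
\[
 \Sigma(z_a,2\delta)\cap\Sigma(z_{a'},2\delta)=\emptyset .
\]
\end{lemma}

\begin{proof}
Write \(F=\Lambda A\) and \(F'=\Lambda A'\) for the two frames. Suppose that \(y\) lies in both sections, and let \(w\in F'(Q)\subseteq U_{a'}\). Lemma~\ref{lem:sections} gives, in turn,
\[
 D(w,y)\le2\kappa\delta,\qquad
 D(z_a,y)\le2\kappa\delta,\qquad
 D(w,z_a)\le2\kappa^2\delta .
\]
By \eqref{eq:coordinates}, \(\|F^{-1}(w)\|\le4\kappa^2R=M/2\). Hence the entries of \(F^{-1}F'=A^{-1}A'\) have absolute value at most \(M/2\). This integer matrix has unit diagonal and is congruent to the identity modulo \(M\), so it is the identity. Thus \(F=F'\). Since the color also records \(t\), we obtain \(a=a'\), a contradiction.
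\end{proof}

We next show that a short list of moves suffices to pass from one height to the next. Let \(\cG\) be the set of frames whose entries have absolute value at most \(R\) and whose diagonal entries are at least \(\theta/R\). All entries of such a frame are integer multiples of \(\theta/R\). Therefore
\begin{equation}
 |\cG|\le(3R^2/\theta)^{d(d+1)}.
 \label{eq:moves}
\end{equation}

\begin{proposition}[Refinement]
\label{prop:refinement}
Let \(a=(F,t)\) be \(\delta\)-admissible, let \(x\in\Omega\) satisfy \(D(x,z_a)\le\theta\delta\), and put \(\delta'=\theta\delta\). There is a \(\delta'\)-admissible label \(a'=([FG],t')\), with \(G\in\cG\), such that \(D(x,z_{a'})\le\theta\delta'\) and
\begin{equation}
 |\ell_{a'}(y)-\ell_a(y)|\le2\kappa^3\sqrt\theta\,\delta,\qquad
 \delta'\|\xi_{a'}(y)\|\le\kappa^{3/2}\sqrt\theta\,\delta,
 \qquad y\in U_a.
 \label{eq:small}
\end{equation}
\end{proposition}

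\begin{proof}
Write \(z=z_a\) and \(W=\Sigma(x,\delta'/\kappa)\).

\emph{1. The new frame.}
Since \(D(z,x)\le\kappa\theta\delta\), inequality \eqref{eq:triangle} gives
\begin{equation}
 W\subseteq\Sigma(z,\kappa^2\theta\delta)\subseteq U_a.
 \label{eq:nested}
\end{equation}
For \(y\in U_a\), it also gives \(D(y,x)\le\kappa\delta\). By \eqref{eq:shrink}, the point \(x+\theta\kappa^{-2}(y-x)\) then belongs to \(W\). Consequently, \(F^{-1}(W)\) lies in \(RQ\) and contains a translate of \(\theta\kappa^{-2}Q\).

By John's theorem \cite{John}, the convex body \(W\) contains an ellipsoid whose dilation by \(d\) about its center contains \(W\). Every ellipsoid is the image of the Euclidean ball of radius \(\sqrt d\,C_0^2\) under an element of \(\cT\). Thus there is \(\Phi\in\cT\) with
\[
 \Phi(C_0^2Q)\subseteq W\subseteq\Phi(C_1Q).
\]
Set \(G=[F^{-1}\Phi]\) and \(F'=[FG]\). Then \(\Phi=FGE_1=F'E_2E_1\), with \(E_1,E_2\) as in Lemma~\ref{lem:rounding}. It follows that
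\begin{equation}
 H(Q)\subseteq W\subseteq H(C_2Q)
 \qquad\text{for both }H=FG\text{ and }H=F'.
 \label{eq:sandwich}
\end{equation}
The case \(H=FG\) shows that \(G(Q)\subseteq RQ\), and that \(G^{-1}\) sends a translate of \(\theta\kappa^{-2}Q\) into \(C_2Q\). So the entries of \(G\) are bounded by \(R\), and its diagonal entries are at least \(\theta/(\kappa^2C_2)\ge\theta/R\). Hence \(G\in\cG\).

\emph{2. The new tangent point.}
The cube \((1-\theta)F'^{-1}(x)+\theta Q\) contains a point \(t'\in\theta\Z^d\). Its image \(z'=F'(t')\) equals \(x+\theta(w-x)\) for some \(w\in F'(Q)\subseteq W\). Thus \(z'\in W\) and \(t'\in C_2Q\subseteq RQ\). Lemma~\ref{lem:sections} gives
\[
 D(z',x)\le\theta\delta'/\kappa,\qquad D(x,z')\le\theta\delta'.
\]
Let \(a'=(F',t')\) and \(U_{a'}=\Sigma(z',\delta')\). By \eqref{eq:triangle}, we have \(W\subseteq U_{a'}\). This gives the first condition in \eqref{eq:admissible}. If \(y\in U_{a'}\), then \(D(y,x)\le\kappa\delta'\), so \(x+\kappa^{-2}(y-x)\in W\). By \eqref{eq:sandwich},
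\[
 \|F'^{-1}(y)\|\le2\kappa^2C_2<R/2.
\]
This gives the second condition, so \(a'\) is \(\delta'\)-admissible.

\emph{3. The size of the change.}
Let \(y\in U_a\) and \(y_*=z+\sqrt\theta\,(y-z)\). By \eqref{eq:shrink} and \eqref{eq:nested}, the points \(z\), \(z'\), and \(y_*\) all lie in \(\Sigma(z,\kappa^2\theta\delta)\). By \eqref{eq:triangle}, the affine function
\[
 e=\ell_{a'}-\ell_a=D(\cdot,z)-D(\cdot,z')
\]
therefore has absolute value at most \(\kappa^3\theta\delta\) at \(z\) and at \(y_*\). The identity
\(\sqrt\theta\,e(y)=e(y_*)-(1-\sqrt\theta)e(z)\)
gives the first bound in \eqref{eq:small}. Finally, \(D(y,z')\le\kappa\delta=(\kappa/\theta)\delta'\). Hence \eqref{eq:coordinates} yields \(\|\xi_{a'}(y)\|\le\kappa^{3/2}\theta^{-1/2}\), which is the second bound.
\end{proof}

Both quantities in \eqref{eq:small} can be made a small fraction of \(\delta\) by decreasing \(\theta\). The next section shows that a convex network can make changes of this size on all sections of one color simultaneously.

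\section{A convex network that refines tangent planes in parallel}
\label{sec:network}

We work with a restricted class of input convex maxout networks.

\begin{definition}[Max--mean networks]
\label{def:network}
A \emph{max--mean network} is a sequence of functions \(g_1,\dots,g_S\) on \(\R^d\), called nodes. Each \(g_k\) is an affine function, or has one of the forms
\[
 \max\{g_i,g_j\},\qquad \lambda g_i+(1-\lambda)g_j,
 \qquad i,j<k,\quad 0\le\lambda\le1.
\]
The output is \(g_S\). The \emph{size} is \(S\), and the \emph{depth} is the largest number of nodes on a directed path. The \emph{input coefficients} are the coefficients of the affine nodes.
\end{definition}

Every node is convex on \(\R^d\). A node can be carried to the next layer as \(\max\{g,g\}\). Hence a max--mean network of size \(S\) and depth \(L\) is a hyper input convex network in the sense of \cite{HKS}, with \(L\) layers and width at most \(S\). It needs no skip connections from the input, and all its hidden weights lie in \([0,1]\). A maximum or a convex combination of \(k\) nodes costs \(k-1\) further nodes and depth \(\lceil\log_2k\rceil\).

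\subsection{Boolean computation with maxima and means}

Suppose that the frames under consideration are encoded by binary strings of a fixed length. For a label \(a\), let \(\beta_j(a)\in\{0,1\}\) be the bits of its frame. The \emph{signals} are the following functions \(\sigma(a,x)\):
\begin{equation}
 0,\qquad \pm1,\qquad \pm\xi_{a,i}(x)\quad(1\le i\le d),\qquad
 -\beta_j(a),\qquad \beta_j(a)-1.
 \label{eq:signals}
\end{equation}
We also write \(\xi_{a,0}=1\). If \(a\) is \(\delta\)-admissible, then \eqref{eq:coordinates} gives
\begin{equation}
 \delta|\sigma(a,x)|\le\max\{\delta,D(x,z_a)\},\qquad x\in\Omega.
 \label{eq:signal-bound}
\end{equation}

\begin{definition}[Representation of a family]
\label{def:representation}
Let \(\cA\) be a nonempty set of \(\delta\)-admissible labels of one color. A network \emph{represents \(\cA\) at height \(\delta\)} if, for every signal \(\sigma\), it has a node \(g_\sigma\) such that
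\begin{equation}
 \begin{aligned}
 g_\sigma(x)&=\ell_a(x)+\tfrac{\delta}{4}\sigma(a,x)
   &&\text{for }a\in\cA\text{ and }x\in U_a,\\
 g_\sigma(x)&\le P(x)-\tfrac{\delta}{2}
   &&\text{for }x\in\Omega\setminus\textstyle\bigcup_{a\in\cA}U_a.
 \end{aligned}
 \label{eq:invariant}
\end{equation}
\end{definition}

There is one node for each signal, however large \(\cA\) is. In the next lemma, a \emph{formula} is built from the bits \(\beta_j\), their negations, and constants, using AND and OR gates with two inputs. By De Morgan's laws, the negation of a formula is a formula of the same depth.

\begin{lemma}[Computation module]
\label{lem:module}
Suppose that a network represents \(\cA\) at height \(\delta\). Let \(\psi\) and \(\varphi_{ij}^{\pm}\), for \(0\le i\le d\) and \(1\le j\le J\), be formulas of depth at most \(h\), where \(h\ge1\). Set
\[
 c_i(a)=\sum_{j=1}^J2^{-j}\bigl(\varphi_{ij}^+(a)-\varphi_{ij}^-(a)\bigr),
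 \qquad \mu=2^{-h-d-5}.
\]
With \(O(J2^h)\) additional nodes and additional depth \(O(h+\log J)\), one obtains a node \(g\) such that
\[
 g=\ell_a+\mu\delta\sum_{i=0}^dc_i(a)\xi_{a,i}
 \qquad\text{on }U_a,\text{ whenever }a\in\cA\text{ and }\psi(a)=1,
\]
and \(g\le P-\mu\delta\) at all other points of \(\Omega\).
\end{lemma}

\begin{proof}
All new nodes will be obtained from the nodes \(g_\sigma\) by maxima and means. They are therefore at most \(P-\delta/2\) outside the sets \(U_a\). It remains to compute their values on one set \(U_a\), where \(|\sigma|\le1\) for all signals. Put \(\gamma=2^{-h-2}\delta\).

For each formula \(\varphi\) of depth at most \(h\), we first build a node \(T_\varphi\) with
\begin{equation}
 T_\varphi=\ell_a\quad\text{if }\varphi(a)=1,\qquad
 T_\varphi\le\ell_a-\gamma\quad\text{if }\varphi(a)=0.
 \label{eq:test}
\end{equation}
For literals and constants, the signals \(\beta_j-1\), \(-\beta_j\), \(0\), and \(-1\) supply such nodes with gap \(\delta/4\) in place of \(\gamma\). Replace each OR gate by a maximum, which preserves the gap. Replace each AND gate by the mean with equal weights, which at most halves the gap. This proves \eqref{eq:test}, using at most \(2^h\) nodes.

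Next, let \(\lambda=2^{-h-1}\), so that \(\lambda\delta/4=\gamma/2\), and define
\[
 Z_{\varphi,\sigma}=\max\{(1-\lambda)T_\varphi+\lambda g_\sigma,\;T_{\neg\varphi}\}.
\]
If \(\varphi(a)=1\), the first argument equals \(\ell_a+\gamma\sigma/2\) and the second is at most \(\ell_a-\gamma\). If \(\varphi(a)=0\), the first is at most \(\ell_a-(1-\lambda)\gamma+\gamma/2\le\ell_a\) and the second equals \(\ell_a\). In both cases,
\[
 Z_{\varphi,\sigma}=\ell_a+\tfrac{\gamma}{2}\varphi(a)\sigma .
\]

Form the convex combination \(Z\) that gives weight \(2^{-j-d-1}\) to each of the nodes \(Z_{\varphi_{ij}^+,\xi_i}\) and \(Z_{\varphi_{ij}^-,-\xi_i}\). These weights sum to at most \((d+1)2^{-d}\le1\), and the remaining weight is given to the node of the zero signal. Then
\[
 Z=\ell_a+2\mu\delta\sum_{i=0}^dc_i(a)\xi_{a,i},
 \qquad Z\le\ell_a+\gamma/2.
\]
Set \(g=(Z+T_\psi)/2\). If \(\psi(a)=1\), this is the required function. Otherwise,
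\(g\le\ell_a-\gamma/4\le P-\mu\delta\).
We have used \(O(J)\) formulas and one convex combination of \(O(J)\) nodes, which gives the size and depth bounds.
\end{proof}

\subsection{Approximation of convex polynomials}

The module loses a factor of order \(2^h\), so we need formulas of logarithmic depth. We use the following classical result. The sum and the product of \(n\) integers of \(n\) bits, and the comparison of two such integers, are computed by Boolean circuits with fan-in two and depth \(O(\log n)\). For products this is the theorem of Beame, Cook, and Hoover \cite{BCH}; see also \cite[Chapter~1]{Vollmer}. Each output bit of such a circuit is given by a formula of depth \(O(\log n)\).

Fix \(0<\eps\le1/2\) and an integer \(N\ge p+\log_2(1/\eps)\). We assume that \(N\ge N_0\), where \(N_0\) is sufficiently large in terms of \(\Omega\). With this convention, the implied constants in the construction depend only on \(d\). For example, \(\kappa\), \(R\), and \(M\) are \(N^{O(1)}\). We say that a number \emph{has \(b\) bits} if it is an integer multiple of \(2^{-b}\) of absolute value at most \(2^b\).

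Assume for now that
\begin{equation}
 |P|\le2\text{ on }\Omega,\qquad
 \text{the coefficients of }P\text{ have }N^2\text{ bits}.
 \label{eq:dyadic}
\end{equation}
Markov's inequality along segments gives \(D\le4\kappa\) on \(\Omega\times\Omega\). Let \(\theta\le\kappa^{-2}\) and \(\mu\le1\) be powers of two, both at least \(2^{-N}\). Define the heights
\[
 \delta_k=4\kappa\theta^{k-1},\qquad 0\le k\le m,
\]
where \(m\) is the first index with \(\delta_m\le\eps\). Each of them exceeds \(\theta\eps\).

Let \((F,t)\) be admissible at one of these heights. Since \(F(Q)\subseteq\rho Q\), the entries of \(F\) are bounded by \(R\). By \eqref{eq:shrink}, its section contains a translate of \(\theta\eps(4\kappa)^{-1}Q\). The section lies in \(F(RQ)\), so the diagonal entries of \(F\) are at least \(\theta\eps/(4\kappa R)\). Thus all entries of \(F\) have
\[
 b=\left\lceil\log_2\frac{4\kappa R}{\theta\eps}\right\rceil=O(N)
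\]
bits. We use their signs and binary digits as the bits \(\beta_j\) in \eqref{eq:signals}, so there are \(O(N)\) signals. Let \(\cC\) be the set of colors of labels whose frames have \(b\)-bit entries. Then
\begin{equation}
 |\cC|\le(2b+1)^d\,M^{d(d+1)}\,(3R/\theta)^d.
 \label{eq:colors}
\end{equation}

Fix \(k<m\), and write \(\delta=\delta_k\) and \(\delta'=\delta_{k+1}\). A \emph{transition} is a triple \((\chi,G,\chi')\in\cC\times\cG\times\cC\). It sends a \(\delta\)-admissible label \(a=(F,t)\) of color \(\chi\) to
\[
 a'=([FG],t'),
\]
where \(t'\) is the last component of \(\chi'\). If \(a'\) is \(\delta'\)-admissible, then each signal \(\sigma\) determines unique numbers \(c_i^\sigma(a)\) through the identity of affine functions
\begin{equation}
 \ell_{a'}+\frac{\delta'}4\sigma(a',\cdot)
 =\ell_a+\mu\delta\sum_{i=0}^dc_i^\sigma(a)\,\xi_{a,i}.
 \label{eq:update}
\end{equation}
The transition \emph{accepts} \(a\) if \(a'\) is \(\delta'\)-admissible, \(a'\) has color \(\chi'\), and \(|c_i^\sigma(a)|<1\) for all \(i\) and \(\sigma\).

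\begin{lemma}[Depth of a transition]
\label{lem:arithmetic}
There is a constant \(C_3=C_3(d)\ge1\), independent of \(\theta\) and \(\mu\), with the following property. For each \(k<m\) and each transition, acceptance is decided by a formula of depth at most \(C_3\log_2N\) in the bits of \(F\). On accepted labels, the positive and negative parts of each \(c_i^\sigma(a)\) have at most \(N^{C_3}\) binary digits, and each digit is given by a formula obeying the same depth bound.
\end{lemma}

\begin{proof}
The data \(G,t,t',\delta,\delta',\mu\) and the diagonal of \(FG\) are constants of the computation, each with \(O(N)\) bits. We proceed as follows.
\begin{enumerate}
\item Compute \(F'=[FG]\) and its inverse by Lemma~\ref{lem:rounding}. Since \(M\) is a power of two, the color of \(a'\) can be read from the resulting digits.
\item Compute \(z_a\), \(z_{a'}\), and the \(N^{O(1)}\) test points \(F'(v)\) in \eqref{eq:admissible}. Evaluate \(P\) and \(\nabla P\) at these points, by first forming all monomials and then summing.
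\item Check the inequalities defining \(\Omega\), and compare each \(D(F'(v),z_{a'})\) with \(\delta'\). Combining the results decides admissibility.
\item Substitute \(x=F(2R\xi)\) into \eqref{eq:update} to obtain the numbers \(c_i^\sigma(a)\). Compare them with \(0\) and \(\pm1\).
\end{enumerate}
The only divisions are by prescribed powers of two, so all arithmetic is exact. The computation has \(O(1)\) rounds. Each round performs, in parallel, sums, products, floors, comparisons, conjunctions, or disjunctions of \(N^{O(1)}\) operands. All intermediate numbers therefore have \(N^{O(1)}\) bits. By the result quoted above, each round has depth \(O(\log N)\).
\end{proof}

\begin{theorem}[Convex polynomial approximation]
\label{thm:polynomial}
For every \(d\ge1\) there is an exponent \(\omega=\omega(d)\) with the following property. Let \(\Omega\subset\R^d\) be a rational polytope, let \(p\ge2\), and let \(0<\eps\le1/2\). If \(P\) is a polynomial of degree at most \(p\) that is convex on \(\Omega\) and satisfies \(|P|\le1\) there, then there is a max--mean network \(g\) with
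\[
 \|P-g\|_{L^\infty(\Omega)}\le\eps .
\]
Its size and the absolute values of its input coefficients are at most
\(C(p+\log(1/\eps))^\omega\), and its depth is at most \(C\log(p/\eps)\). The constant \(C\) depends only on \(\Omega\).
\end{theorem}

\begin{proof}
It suffices to obtain error \(2\eps\). Take \(N=\max\{N_0,\,p+\lceil\log_2(1/\eps)\rceil\}\).

\emph{1. Dyadic coefficients.}
The polynomial \(P+\eps|x|^2/(2d\rho^2)\) is within \(\eps/2\) of \(P\) on \(\Omega\), and its Hessian there is at least \(\eps/(d\rho^2)\) times the identity. It is bounded by two on \(Q\), so expansion in Chebyshev polynomials bounds its monomial coefficients by \(2^{O(p)}\). There are at most \((p+1)^d\) monomials. Each of them, together with its second derivatives, is bounded by \(p^2\rho^p\) on \(\Omega\). Hence, for \(N_0\) large, rounding the coefficients to multiples of \(2^{-N^2}\) preserves convexity on \(\Omega\) and changes the values by at most \(\eps/2\). At the cost of error \(\eps\), we may therefore assume \eqref{eq:dyadic}.

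\emph{2. Choice of parameters.}
Set
\begin{equation}
 h=\lceil C_3\log_2N\rceil,\qquad
 \mu=2^{-h-d-5},\qquad
 \theta=\left(\frac{\mu}{8R\kappa^3}\right)^2.
 \label{eq:parameters}
\end{equation}
Then \(\theta\le\min\{\kappa^{-2},\mu/2,1/N\}\) and \(1/\theta=N^{O(1)}\). For \(N_0\) large, we have \(\mu\ge\theta\ge2^{-N}\), so Lemma~\ref{lem:arithmetic} applies.

Let \(\cA_0\) consist of the single label \((\mathrm{Id},0)\). Its section at height \(\delta_0\) is \(\Omega\), and it is admissible because \(Q\subseteq\Omega\subseteq\rho Q\) and \(\rho<R/2\). Let \(\cA_{k+1}\) be the set of labels \(a'\) obtained from some \(a\in\cA_k\) by a transition that accepts \(a\). Write \(\cA_{k,\chi}\) for the labels of color \(\chi\) in \(\cA_k\).

\emph{3. Representation of all families.}
We construct, by induction on \(k\), a network that represents every nonempty \(\cA_{k,\chi}\) at height \(\delta_k\). For \(k=0\), the functions required in \eqref{eq:invariant} are affine, with coefficients bounded by \(N^{O(1)}\). These are the only affine nodes of the network.

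Suppose that the claim holds at height \(\delta=\delta_k\), and put \(\delta'=\theta\delta\). We first check that
\begin{equation}
 U_{a'}\subseteq U_a\qquad\text{whenever a transition accepts }a\text{ and sends it to }a'.
 \label{eq:inclusion}
\end{equation}
Indeed, let \(x\in U_{a'}\). Using \eqref{eq:update} with \(\sigma=0\), together with \eqref{eq:signal-bound}, we get
\[
 \begin{aligned}
 D(x,z_a)&=D(x,z_{a'})+\ell_{a'}(x)-\ell_a(x)\\
 &\le\delta'+(d+1)\mu\max\{\delta,D(x,z_a)\}
 \le\tfrac12\delta+\tfrac12\max\{\delta,D(x,z_a)\}.
 \end{aligned}
\]
This forces \(D(x,z_a)\le\delta\).

Now fix a signal \(\sigma\) and a color \(\chi'\) with \(\cA_{k+1,\chi'}\ne\emptyset\). For every transition \((\chi,G,\chi')\) with \(\cA_{k,\chi}\ne\emptyset\), apply Lemma~\ref{lem:module} to \(\cA_{k,\chi}\). Take \(\psi\) to be the acceptance formula, and take \(\varphi_{ij}^\pm\) to be the digit formulas for \(c_i^\sigma\). Let \(g'_\sigma\) be the maximum of the outputs of all these modules.

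By \eqref{eq:update}, the output of a module at \(x\in\Omega\) is either at most \(P(x)-\mu\delta\le P(x)-2\delta'\), or equal to
\[
 V_{a'}(x):=\ell_{a'}(x)+\tfrac{\delta'}4\sigma(a',x)
\]
for some \(a'\in\cA_{k+1,\chi'}\). Inequality \eqref{eq:signal-bound} at height \(\delta'\) gives
\begin{equation}
 \begin{aligned}
 V_{a'}(x)&\ge P(x)-\tfrac54\delta'&&\text{if }x\in U_{a'},\\
 V_{a'}(x)&\le P(x)-\tfrac34D(x,z_{a'})&&\text{if }x\notin U_{a'}.
 \end{aligned}
 \label{eq:competition}
\end{equation}
If \(x\) lies in none of the sets \(U_{a'}\), it follows that \(g'_\sigma(x)\le P(x)-\delta'/2\).

Suppose instead that \(x\in U_{a'}\). By \eqref{eq:inclusion}, some module outputs \(V_{a'}(x)\). Every other label \(a''\in\cA_{k+1,\chi'}\) satisfies \(D(x,z_{a''})>2\delta'\), by Lemma~\ref{lem:separation}. Thus every module output different from \(V_{a'}(x)\) is at most \(P(x)-\frac32\delta'\). By \eqref{eq:competition}, \(g'_\sigma(x)=V_{a'}(x)\). This proves \eqref{eq:invariant} at height \(\delta'\) and completes the induction.

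\emph{4. Approximation error.}
We claim that, for every \(x\in\Omega\) and \(k\le m\), some \(a\in\cA_k\) satisfies \(D(x,z_a)\le\theta\delta_k\). For \(k=0\) this holds because \(\theta\delta_0=4\kappa\).

Given such a label \(a=(F,t)\) at height \(\delta=\delta_k\), with \(k<m\), take \(G\) and \(a'\) from Proposition~\ref{prop:refinement}. By \eqref{eq:small}, every signal satisfies
\[
 \left|\ell_{a'}+\tfrac{\delta'}4\sigma(a',\cdot)-\ell_a\right|
 \le3\kappa^3\sqrt\theta\,\delta
 \qquad\text{on }F(Q)\subseteq U_a.
\]
On \(F(Q)\), the coordinates \(\xi_a\) range over \((2R)^{-1}Q\). Hence \eqref{eq:update} and \eqref{eq:parameters} give
\[
 |c_i^\sigma(a)|\le\frac{6R\kappa^3\sqrt\theta}{\mu}=\frac34 .
\]
The transition formed by the color of \(a\), the frame \(G\), and the color of \(a'\) therefore accepts \(a\). Thus \(a'\in\cA_{k+1}\), which proves the claim.

Let \(g\) be the maximum, over all colors occurring in \(\cA_m\), of the nodes of the zero signal at height \(\delta_m\). By \eqref{eq:invariant}, each of these nodes is at most \(P\) on \(\Omega\). By the claim, every \(x\in\Omega\) lies in \(U_a\) for some \(a\in\cA_m\). Therefore
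\[
 P(x)-\eps\le P(x)-\delta_m\le\ell_a(x)\le g(x)\le P(x).
\]

\emph{5. Size and depth.}
By \eqref{eq:moves}, \eqref{eq:colors}, and \eqref{eq:parameters}, there are \(N^{O(1)}\) transitions. There are \(O(N)\) signals, and each module has size \(N^{O(1)}\) and depth \(O(\log N)\). One induction step, including the maxima over modules, thus has size \(N^{O(1)}\) and depth \(O(\log N)\). Since \(1/\theta\ge\max\{N,4\kappa\}\), the number of steps satisfies
\[
 m\le3+\frac{\log(1/\eps)}{\log N}.
\]
The total size is \(N^{O(1)}\), and the total depth is \(O(\log N+\log(1/\eps))\). Undoing the affine normalization of \(\Omega\) changes only the affine nodes. The stated bounds follow.
\end{proof}

\section{Analytic approximation, regression, and linear programs}
\label{sec:analytic}

A polynomial approximant of a convex function need not be convex. If it is very accurate, however, a small quadratic term restores convexity. The resulting polynomial may be arbitrarily ill-conditioned, which has no effect on Theorem~\ref{thm:polynomial}.

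\subsection{Smooth and analytic targets}

\begin{proposition}[Transfer from polynomial approximation]
\label{prop:transfer}
Let \(\Omega\) and \(\Omega'\) be rational polytopes with \(\Omega\subset\operatorname{int}\Omega'\). Let \(f\) be convex on \(\Omega'\), with \(|f|\le1\). Suppose that some polynomial of degree at most \(p\), where \(p\ge2\), approximates \(f\) on \(\Omega'\) with uniform error at most \(\eta\in(0,1/2]\). Then there is a max--mean network \(g\) with
\[
 \|f-g\|_{L^\infty(\Omega)}\le Cp^2\sqrt\eta .
\]
Its size and input coefficients are bounded by \(C(p+\log(1/\eta))^\omega\), and its depth by \(C\log(p/\eta)\). Here \(C\) depends only on \(\Omega\) and \(\Omega'\).
\end{proposition}

\begin{proof}
We may assume that \(p^2\sqrt\eta\le1\), since otherwise \(g=0\) suffices. Let \(P\) be the given polynomial. Choose \(r_0>0\) so that the closed \(2r_0\)-neighborhood of \(\Omega\) lies in \(\Omega'\).

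For \(x\in\Omega\) and a unit vector \(v\), the polynomial \(q(s)=P(x+sv)\) is bounded by two on \([-2r_0,2r_0]\). Bernstein's inequality \cite[Chapter~4]{DL}, applied four times on nested intervals, gives \(|q^{(4)}|\le Cp^4\) on \([-r_0,r_0]\). By the convexity of \(f\) and Taylor's formula,
\[
 -4\eta\le q(s)+q(-s)-2q(0)\le s^2q''(0)+Cp^4s^4,\qquad 0<s\le r_0.
\]
Taking \(s=r_0\eta^{1/4}/p\) yields \(q''(0)\ge-C'p^2\sqrt\eta\). Hence
\(\widetilde P=P+C'p^2\sqrt\eta\,|x|^2\)
is convex on \(\Omega\). It is bounded there by a constant, and differs from \(f\) by at most \(Cp^2\sqrt\eta\). Divide \(\widetilde P\) by its bound, apply Theorem~\ref{thm:polynomial} with accuracy \(\eta\), and multiply the affine nodes by the same bound.
\end{proof}

Recall that \(f\) is \emph{Gevrey of order \(s>1\)} on an open set if, on each compact subset, \(|\partial^\alpha f|\le C^{|\alpha|+1}(\alpha!)^s\) for some \(C\) and all multi-indices \(\alpha\). Real analytic functions are Gevrey of every such order.

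\begin{theorem}[Convex analytic and smooth approximation]
\label{thm:analytic}
Let \(f\) be convex on an open convex set \(O\subseteq\R^d\), and let \(K\subset O\) be compact. In each of the following cases, as \(\eps\downarrow0\), there are max--mean networks of depth \(O(\log(1/\eps))\) that approximate \(f\) on \(K\) with uniform error at most \(\eps\). Their size and input coefficients are bounded by
\[
 \begin{cases}
 O\bigl((\log(1/\eps))^{2\omega}\bigr),&\text{if \(f\) is real analytic},\\[2pt]
 O\bigl((\log(1/\eps))^{s\omega}\bigr),&\text{if \(f\) is Gevrey of order \(s>1\)},\\[2pt]
 O\bigl(\eps^{-4\omega/r}\bigr),&\text{if \(f\in C^r(O)\) for an integer \(r\ge8\)}.
 \end{cases}
\]
The implied constants are independent of \(\eps\).
\end{theorem}

\begin{proof}
Choose rational polytopes with \(K\subseteq\Omega\subset\operatorname{int}\Omega'\) and \(\Omega'\subset O\). After scaling, \(|f|\le1\) on \(\Omega'\). Let \(\eta_p\) be the distance on \(\Omega'\) from \(f\) to the polynomials of degree at most \(p\). The classical estimates are
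\[
 \eta_p\le C\exp(-cp^{1/s})\quad\text{in the Gevrey case},\qquad
 \eta_p\le Cp^{-r}\quad\text{in the \(C^r\) case}.
\]
To obtain them, multiply \(f\) by a cutoff of the same regularity that equals one on \(\Omega'\) and has compact support in \(O\). Enclose the support in a cube and substitute cosines for the scaled coordinates. The resulting periodic function is even in each variable and has the same regularity. The first estimate follows from the decay of its Fourier coefficients, and the second from Jackson's theorem.

In the Gevrey case, apply Proposition~\ref{prop:transfer} with \(\eta=\eps^3\) and \(p=O((\log(1/\eps))^s)\). The error \(Cp^2\eps^{3/2}\) is at most \(\eps\) for small \(\eps\). The analytic case follows by taking \(s=2\). In the \(C^r\) case, take \(\eta=Cp^{-r}\). The error is \(O(p^{2-r/2})=O(p^{-r/4})\), so a degree of order \(\eps^{-4/r}\) suffices.
\end{proof}

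\begin{remark}[Comparison with lower bounds]
Let \(f\) be convex, \(C^2\), and non-affine on a cube. Its second derivative is bounded below by a positive constant along some segment. Any piecewise affine approximant with error \(\eps\) then has \(\Omega(\eps^{-1/2})\) pieces on that segment. The number of pieces of an input convex ReLU network along a line is at most proportional to its number of neurons \cite[Section~3]{HKS}. Such networks therefore need size \(\Omega(\eps^{-1/2})\), and the maxout units in Theorem~\ref{thm:analytic} cannot be replaced by ReLU units. A max--mean network of size \(S\) is a maximum of at most \(2^S\) affine functions, so it needs \(S=\Omega(\log(1/\eps))\).

For \(C^r\) targets, an exponent of order \(1/r\) is necessary. Every function in the unit ball of \(W^{r,\infty}([0,1]^d)\) becomes convex after adding \(d|x|^2\). All max--mean networks of size \(S\) fit into one ReLU architecture with \(O(S^2)\) weights, and the quadratic can be subtracted to accuracy \(\eps\) with \(O(\log(1/\eps))\) more. An architecture that approximates this unit ball needs \(\Omega(\eps^{-d/(2r)})\) weights \cite[Theorem~4]{Yarotsky}. Hence \(S=\Omega(\eps^{-d/(4r)})\) in the worst case.
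\end{remark}

\subsection{Convex regression and polyhedral approximation}

Let \(X_1,\dots,X_n\) be independent samples from a distribution \(\nu\) on \([0,1]^d\). We observe \(Y_i=f(X_i)+\zeta_i\), where the \(\zeta_i\) are independent standard normal variables, independent of the \(X_i\). Fix \(B\ge1\) and put \(S_n=\lceil(\log n)^{2\omega+1}\rceil\). Let \(\cH_n\) be the set of max--mean networks of size at most \(S_n\), with input coefficients in \([-S_n,S_n]\), that are bounded by \(B\) in absolute value on \([0,1]^d\).

\begin{corollary}[Nearly parametric convex regression]
\label{cor:regression}
Suppose that \(f\) is convex and real analytic on a convex neighborhood of \([0,1]^d\), and that \(|f|<B\) on \([0,1]^d\). Then a least squares estimator \(\widehat f_n\) over \(\cH_n\) satisfies
\[
 \mathbb E\|\widehat f_n-f\|_{L^2(\nu)}^2
 =O\!\left(\frac{(\log n)^{2\omega+2}}{n}\right),
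\]
uniformly in \(\nu\).
\end{corollary}

\begin{proof}
Let \(\mathcal N_n\) be the covering number of \(\cH_n\) at radius \(1/n\) in the uniform norm on \([0,1]^d\). The oracle inequality of \cite[Lemma~4]{SH} gives
\[
 \mathbb E\|\widehat f_n-f\|_{L^2(\nu)}^2
 \le4\inf_{g\in\cH_n}\|g-f\|_{L^\infty}^2
   +\frac{CB^2(1+\log\mathcal N_n)}{n}.
\]
By Theorem~\ref{thm:analytic} with \(\eps=n^{-1/2}\), the infimum is at most \(1/n\) for large \(n\).

There are at most \((3S_n^2)^{S_n}\) choices for the types and connections of the nodes. Every node is \(O(S_n)\) on the cube, and maxima and means do not increase uniform errors. Changing every parameter by at most \(u\) therefore changes the output by \(O(S_n^2u)\). Each network has \(O(S_n)\) parameters, so \(\log\mathcal N_n=O(S_n\log n)\).
\end{proof}

For comparison, the minimax rate over all bounded Lipschitz convex functions is \(n^{-4/(d+4)}\), up to logarithmic factors \cite{Balazs}.

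The \emph{extension complexity} of a polytope is the least number of linear inequalities in a system, with auxiliary variables and equations allowed, whose solution set projects onto it.

\begin{corollary}[Linear programs for analytic convex bodies]
\label{cor:lp}
Let \(K\subset\R^d\) be a convex body with real analytic boundary and with the origin in its interior. As \(\eps\downarrow0\), there are polytopes \(K_\eps\) of extension complexity \(O((\log(1/\eps))^{2\omega})\) such that
\[
 K\subseteq K_\eps\subseteq(1+\eps)K.
\]
\end{corollary}

\begin{proof}
The gauge \(f(x)=\inf\{s>0:x\in sK\}\) is convex. Rays from the origin meet \(\partial K\) transversally, so \(f\) is analytic away from the origin by the implicit function theorem. Cover \(\partial K\) by finitely many closed cubes \(\Omega_i\) that meet \(\partial K\) and avoid the origin. Each lies in an open half-space on which \(f\) is analytic. Theorem~\ref{thm:analytic}, followed by a downward shift of all affine nodes, gives networks \(g_i\) with \(f-\eps\le g_i\le f\) on \(\Omega_i\). The polytopes \(K_i=\{x\in\Omega_i:g_i(x)\le1\}\) satisfy
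\[
 K\cap\Omega_i\subseteq K_i\subseteq(1+\eps)K.
\]
Hence \(K_\eps=\operatorname{conv}\bigcup_iK_i\) satisfies the required inclusions.

As in \cite{Amos} and \cite[Proposition~3.3]{HL}, introduce one variable \(y_k\) for each node of \(g_i\). Impose the defining equation at affine and mean nodes. At a maximum node, require \(y_k\) to be at least each of its two arguments. Every solution dominates the true node values, and the true values form a solution. Adding \(x\in\Omega_i\) and bounding the output variable by one therefore describes \(K_i\), with \(O((\log(1/\eps))^{2\omega})\) inequalities. By Balas's theorem \cite{Balas}, the extension complexity of the convex hull of finitely many polytopes is at most the sum of their extension complexities plus their number. This proves the bound for \(K_\eps\).
\end{proof}

\begin{remark}[Scope of the results]
The exponent \(\omega\) produced by the proof is large and grows with \(d\). The theorems identify the polylogarithmic order of growth, but they do not give practical network sizes or a training algorithm. Likewise, the \(C^r\) bound improves on the max-affine size \(\eps^{-d/2}\) only when \(r\) is large in terms of \(d\). The approximation theorems also hold for the log-sum-exp units of \cite{HKS}. Replacing every maximum by \(\tau\log(e^{u/\tau}+e^{v/\tau})\) changes a network of depth \(L\) by at most \(\tau L\log2\), so one may take \(\tau=\eps/L\).
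\end{remark}

\section{Conclusion}

Nonnegative hidden weights do not prevent a maxout network from exploiting analyticity. In fixed dimension, every convex polynomial is approximated with size polynomial in its degree and in \(\log(1/\eps)\), and every convex analytic function is approximated with polylogarithmic size. Neither statement requires curvature or any sign condition on the coefficients.

The proof rests on two facts. Markov's inequality makes neighboring sections of a convex polynomial comparable up to factors polynomial in the degree. Their tangent planes can therefore be sorted into few separated families. On a separated family, maxima and means evaluate any Boolean formula of logarithmic depth with a polynomial loss of amplitude. Passing to a polynomially smaller height recovers this loss at every step.

It remains to find the best exponent for analytic targets, and the sharp rate for convex \(C^r\) targets with singular Hessians. It would also be useful to know whether the Boolean computation can be replaced by a smaller construction that gradient methods are able to find.

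\end{document}
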